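# How Controlled Can Ascent Be? Deterministic Exact Pareto Optimization of m Smooth Convex Losses Has Worst-Case Total Ascent $2^{\Theta(m)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

To reach the Pareto optimal solution that matches a user's preference, a multi-task learner must sometimes let a loss go up. The Exact Pareto Optimal (EPO) Search of Mahapatra & Rajan (2020) controls this ascent by never increasing the largest weighted loss. We ask how far the *total* ascent, summed over all tasks and all evaluated points, can be controlled. For $m$ nonnegative smooth convex losses, whose weighted values start below 1 and whose initial admissible region is bounded, the best deterministic worst-case guarantee is $2^{\Theta(m)}$. Every deterministic algorithm that converges using local information has exponential total ascent on some instance with an EPO solution. A straight path to that solution has ascent at most $m$. Conversely, we give an algorithm that steps in the convex hull of the gradients, never increases the largest weighted loss, and converges with total ascent $2^{O(m)}$, whatever the dimension and smoothness. Its internal computations are not claimed to be efficient. The exponential cost is a price of exactness: accuracy $\varepsilon$ needs total ascent only $O(m\log(1/\varepsilon))$.

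## 1. Introduction

In Multi-Task Learning (MTL), one model is trained on several losses that may conflict. Multiple gradient descent lowers all losses together and stops at a point that the user cannot choose (Désidéri, 2012; Sener & Koltun, 2018). Mahapatra & Rajan (2020) instead let the user supply a preference vector $r$. They look for an *Exact Pareto Optimal* (EPO) solution, at which all weighted losses $r_jl_j$ are equal.

Their central idea is *controlled ascent*. Some losses may rise, but the largest weighted loss may not. This bounds how high a loss can go. It does not bound how often a loss is lowered and raised again. For a model that is in use during training, each such rise is a regression on one of its tasks.

It is therefore natural to strengthen the guarantee and bound the sum of all rises, which we call the **total ascent**. For convex losses in $[0,1]$, the segment from the initial point to the solution has total ascent at most $m$. Nested convex sets can also be followed online with movement polynomial in the dimension (Bubeck et al., 2020). Both facts suggest a bound polynomial in $m$. We show that no deterministic algorithm has one.

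Our contributions, all for normalized smooth convex losses, are:

- We prove that every convergent deterministic algorithm using local information has total ascent $2^{\Omega(m)}$ on some instance with an EPO solution (Theorem 1). The algorithm may use arbitrary directions, step sizes, memory and derivatives, and any number of iterations.
- We give a convergent algorithm with total ascent $2^{O(m)}$ (Theorem 2). Given bounds on the smoothness and the radius of the problem, it:
  - moves against convex combinations of the gradients, with a fixed step size;
  - never increases the largest weighted loss;
  - has an ascent bound that depends on $m$ alone.
- We show that EPO Search itself has no such bound, even for two tasks (Proposition 1).

The results are asymptotic in $m$, and the bases of the two exponentials are far apart. The lower bound concerns deterministic algorithms and takes effect only at doubly exponentially small error (Section 5.4).

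## 2. Related Work

Gradient-based methods that follow a preference include Pareto MTL (Lin et al., 2019), EPO Search and its extension (Mahapatra & Rajan, 2020; 2021), smooth Tchebycheff scalarization (Lin et al., 2024) and FERERO (Chen et al., 2024). Their guarantees concern convergence and its rate. We know of no published bound on total ascent that depends only on $m$, and of no superpolynomial lower bound.

The length of gradient trajectories of convex functions was bounded by Manselli & Pucci (1991) and Gupta et al. (2021). Multiplying by a Lipschitz constant turns such results into ascent bounds. These depend on the number of parameters or the conditioning, and on the scale of the gradients.

The closest work is on chasing convex bodies (Friedman & Linial, 1993). Deterministic competitive ratios there are at most linear in the dimension (Bubeck et al., 2020; Sellke, 2020), so the corresponding lower bounds are polynomial. Bhattacharya et al. (2023) measure upward movement, as we do, for packing and covering constraints. Our problem differs because a chaser may stand anywhere in the requested set, whereas an optimizer occupies only loss vectors produced by parameters it can find. Its losses can be forced down and then up again.

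We borrow several tools. The lower bound uses a resisting oracle (Nemirovski & Yudin, 1983) and nested faces of a cube, a standard device in chasing. Its recursion gains a constant factor per level, as in the lower bound of Fiat et al. (1998) for layered graph traversal. The upper bound uses cutting-plane models (Kelley, 1960), the Steiner point (Bubeck et al., 2020), and recursion on slices along thin directions (Bansal et al., 2018; Argue et al., 2019).

## 3. Preliminaries

There are $m\ge2$ losses $l_j:\mathbb R^n\to\mathbb R_+$ and a preference $r$ with positive entries. Replacing $l_j$ by $r_jl_j$, we take $r=\mathbf 1$. An EPO solution is then a Pareto optimal point whose losses are all equal. Write
$$\lambda(\theta)=\max_j l_j(\theta),\qquad \lambda^*=\min_\theta\lambda(\theta).$$
For iterates $\theta^t$, put $l^t=l(\theta^t)$ and $\lambda^t=\lambda(\theta^t)$. Vector inequalities are coordinatewise, $s_+=\max(s,0)$, and $\|\cdot\|$ is the Euclidean norm.

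The class $\mathcal F(m,n,L,D)$ consists of the instances $(l,\theta^0)$ such that:

- every $l_j$ is nonnegative and convex, with $L$-Lipschitz gradient;
- $\lambda^0\le1$;
- the set $\{\lambda\le\lambda^0\}$ lies in the closed ball $\mathcal B$ of radius $D$ about $\theta^0$.

In this class, local and global Pareto optimality coincide. If an EPO solution exists, its loss vector is $\lambda^*\mathbf 1$, and so is that of every minimizer of $\lambda$.

### 3.1. Gradient-Based Algorithms

A **deterministic local algorithm** knows $m,n,L,D$ and $\theta^0$. It chooses $\theta^{t+1}\in\mathbb R^n$ as any function of the values and derivatives of the losses at $\theta^0,\dots,\theta^t$. Every evaluated point counts as an iterate. Without this convention, one could solve the problem out of sight and report a single step.

EPO Search is such an algorithm. It sets $\theta^{t+1}=\theta^t-\eta G\beta$, where $G$ has columns $g_j=\nabla l_j(\theta^t)$ and $\beta$ lies in the simplex $\mathcal S^m$. Its iterates are called *admissible* when $\lambda^{t+1}\le\lambda^t$.

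### 3.2. Problem Statement

We want $\lambda^t\to\lambda^*$ with the smallest possible worst-case total ascent
$$A_T=\sum_{t<T}\sum_{j=1}^m\big(l_j^{t+1}-l_j^t\big)_+,\qquad A_\infty=\sup_TA_T. \tag{1}$$

**Limitations of current methods.** Pure descent has $A_\infty=0$, but cannot reach an EPO solution once some loss is below $\lambda^*$. EPO Search permits ascent, but leaves its total unbounded.

**Proposition 1.** *For every $A$ there is an instance in some class $\mathcal F(2,n,L,D)$, with an EPO solution, on which EPO Search (Mahapatra & Rajan, 2020, Algorithm 1) has $A_\infty>A$ for every sufficiently small constant step size.*

Full proofs of all statements are in Appendix A.

## 4. Exponential Ascent Is Necessary

We first replace the optimization problem by a game. We then show that each added task multiplies the cost of the game by a constant.

### 4.1. A Game on the Faces of a Cube

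In round $t$, an adversary announces a face $F_t$ of a cube $[-1,1]^n$, obtained by *pinning* some coordinates to $\pm1$. It also announces a map $Y^t:\mathbb R^n\to\mathbb R^M$, each coordinate of which is a maximum of finitely many affine functions. It must obey
$$F_t\subseteq F_{t-1},\qquad Y^{t-1}\le Y^t\ \text{ on }F_t,\qquad 0\le Y^t\le \mathbf 1\ \text{ on }F_t. \tag{2}$$
A player then picks a point of $F_t$. Let $y^t$ be the value of $Y^t$ there. The player pays
$$\sum_{t\ge2}\|y^t-y^{t-1}\|_*,\qquad\text{where }\ \|v\|_*=\sum_{j\ge2}|v_j-v_1|.$$

A strategy of the adversary is *finite* if it always stops and can produce only finitely many sequences of announcements. Let $\mathsf G(M,C)$ be the statement that some finite strategy with $M$ losses makes every player pay at least $C$. Announcing the constant maps $(0,0)$ and then $(0,1)$ proves $\mathsf G(2,1)$.

A copy of a strategy scaled by $\delta$ costs the player $C\delta$ and uses height $\delta$ out of the available range $[0,1]$. Our aim is to fit copies of total height *greater* than 1 into this range.

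### 4.2. Tilting a Convex Function

Let $f$ be a convex piecewise affine function on an interval, and let the player stand at a point $x$. A **ramp** of height $\delta$ is a continuous monotone function $H$ that goes between $0$ and $\delta$ affinely on one subinterval and is constant on either side. Adding a ramp to $f$ raises or lowers the slope on that subinterval, and never decreases $f$.

Fix $c=2^{-10}$ and a small $\sigma>0$. The adversary has two moves:

- A **free** ramp is added to $f$ and earns nothing.
- A **paid** ramp has slope $\pm\sigma$ and must satisfy $H(x)=\delta$. It is added to $f$ and earns $(1-c)\delta$. The player may then move anywhere.

The **balance at $z$** over a period is the amount earned minus the increase of $f(z)$. The following procedure produces a large tilt while keeping the balance nearly even.

**Algorithm 1.** $\mathrm{Tilt}(z,w,\rho)$

**Input:** $\rho=16^i\sigma$ for an integer $i\ge0$. The function $f$ has a single slope $p$ on $I=[z-w,z+w]$. Its slopes are at most $p-\rho$ to the left of $I$ and at least $p+\rho$ to the right.

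1. If $\rho=\sigma$, do the following and return.
   - If $x\ge z$, raise the slope by $\sigma$ on the right half of $I$ (free), then on the left half (paid).
   - If $x<z$, lower the slope by $\sigma$ on the left half (free), then on the right half (paid).
2. Set $\rho'=\rho/16$, $w'=w/64$ and $b=0$. While $|b|\le\rho-\rho'$, make the following *pass*.
   - **Open.** Put $z'=z-bw'/\rho'$. With free ramps, lower the slope by $\rho'$ on $[z-w,z'-w']$ and raise it by $\rho'$ on $[z'+w',z+w]$.
   - **Recurse.** Call $\mathrm{Tilt}(z',w',\rho')$. One kink remains inside $I$, at a point $v\in\{z'-w',z'+w'\}$.
   - **Close.** Repeat $2\rho'/\sigma$ times, with paid ramps: if $x\ge v$, raise the slope by $\sigma$ on $[z-w,v]$; otherwise lower it by $\sigma$ on $[v,z+w]$.
   - Now $f$ has a single slope $p+b+e$ on $I$, with $|e|\le\rho'$. Replace $b$ by $b+e$.
3. With a free ramp on $I$, move the slope to the nearer of $p\pm\rho$.

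**Lemma 1.** *Whatever the player does, during $\mathrm{Tilt}(z,w,\rho)$ the function $f$ stays convex. Its slopes outside $I$ do not change, and those in $I$ stay in $[p-\rho,p+\rho]$. At every moment the balance at $z$ is at least $-\rho w/4$. If the call returns, $f$ has slope $p-\rho$ or $p+\rho$ on all of $I$.*

*Proof Sketch.* If closing undoes the inner tilt, the adversary profits directly. If closing spreads it over $I$, then $b$ changes, and moving the pivot $z'$ against $b$ gains a quadratic term. Either gain covers the deficit of the inner call.

### 4.3. Adding a Task

Suppose $\mathsf G(M,C)$ holds with $C\ge1$. Put $\kappa=c/4$ and $w=c/60$. Choose $\sigma=4\cdot16^{-i}\le\kappa/C$.

The new strategy runs in *epochs*. Each has a fresh coordinate of the cube, rescaled to $x\in[-w,w]$, and a starting level $h$, initially $w$. The adversary sets $f\equiv h$, announces $(h,\dots,h,h+x)\in\mathbb R^{M+1}$, and runs $\mathrm{Tilt}(0,w,4)$.

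Free ramps cause no announcement. Consider a paid ramp of height $\delta$ that takes $f^-$ to $f^+$. The adversary plays its whole $M$-loss strategy on fresh coordinates. Whenever that strategy announces $Y$, the adversary makes the same pins and announces
$$Y'_j=\max\{f^-(x),\ f^+(x)-(1-\kappa)\delta(1-Y_j)\}\quad(j\le M),\qquad Y'_{M+1}=Y'_1+x. \tag{3}$$

If Tilt returns, $f$ has slope $\pm4$. The adversary pins $x$ at the end where $f$ is lower and starts a new epoch at level $f(0)-2w$. It stops after the first paid ramp that brings its total earnings above $1-15w$.

**Lemma 2.** *This strategy is finite, obeys (2), and proves $\mathsf G\big(M+1,(1+2^{-11})C\big)$.*

*Proof Sketch.* On each paid ramp, the player either pays for the scaled game or moves far in $x$, which the new loss records. By Lemma 1, the height used is essentially at most the earnings. These are only a fraction $1-c$ of the total height of the paid ramps.

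### 4.4. From the Game to Smooth Losses

**Theorem 1.** *For every $m\ge3$ there are $n,L,D$ and $\varepsilon>0$ with the following property. For every deterministic local algorithm there is an instance in $\mathcal F(m,n,L,D)$, with $C^\infty$ losses and an EPO solution, on which $\lambda^T\le\lambda^*+\varepsilon$ implies*
$$A_T\ \ge\ \frac16\left(\frac{(1+2^{-11})^{m-3}}{m}-m\right). \tag{4}$$
*In particular, an algorithm with $\lambda^t\to\lambda^*$ on all such instances has worst-case total ascent $2^{\Omega(m)}$.*

*Proof Sketch.* We use $m-1$ losses for the game. One further loss leads the algorithm through the faces in order, and each round stays invisible until the preceding face has been visited.

## 5. Exponential Ascent Is Sufficient

The hard instances force losses to drop and then recover. To limit this, we aim only at targets where a lower model of the Pareto front gives every task a substantial weight. Near such a target, no loss can drop much unless another rises.

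### 5.1. Following Points of Small Slope

**Lemma 3.** *Let $\Gamma=10^5$. For every $d\ge0$ there is a deterministic online rule with the following property. It receives convex functions $\varphi_0\le\varphi_1\le\cdots$ from $\mathbb R^d$ to $\mathbb R$. Suppose that, for some $g$ and $R$,*
$$\max\{\varphi_0(a),\varphi_0(b)\}-5\|a-b\|\ge g\ \text{ for all }a,b,\qquad \min\varphi_t\le g+R\ \text{ for all }t. \tag{5}$$
*After seeing $\varphi_t$, the rule outputs $x_t$, such that:*

*(a) $\varphi_t(x_t)\le g+2R$;*

*(b) $\varphi_t$ has a subgradient of norm at most $\Gamma^d$ at $x_t$;*

*(c) $\sum_t\|x_{t+1}-x_t\|\le\Gamma^dR$.*

*Proof Sketch.* Choose a sublevel set whose depth is at most a constant times its diameter. Fix its $k$ wide directions at a central point and recurse in the other $d-k$. The central point changes $O(k^4)$ times, which gives a recurrence with an exponential solution.

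### 5.2. Descending with a Price on Ascent

At iteration $t$, let $\hat l^t_j$ be the maximum of $0$ and the tangent planes of $l_j$ at $\theta^0,\dots,\theta^t$. On $X=\{x\in\mathbb R^m:\sum_jx_j=0\}$ define
$$\psi_t(x)=\min\Big\{\max_j\big(\hat l^t_j(\theta)-x_j\big)\ :\ \theta\in\mathcal B,\ \hat l^t(\theta)\le\lambda^t\mathbf 1\Big\}. \tag{6}$$
Apply Lemma 3 to $\varphi_t=2m\Gamma^{m-1}\psi_t$ to obtain $x_t$. Define the target and the excess over it by
$$y^t=x_t+\psi_t(x_t)\mathbf 1,\qquad e_t=\max_j(l^t_j-y^t_j).$$

**Lemma 4.** *Let $E=2m\Gamma^{2m-2}$. If the iterates are admissible, then $0\le\psi_t(x_t)\le2$, $e_t\ge0$, and*
$$\sum_t\|x_{t+1}-x_t\|\le E,\qquad \sum_t\|y^{t+1}-y^t\|_\infty\le3E+2,\qquad \sum_j(y^t_j-l^t_j)_+\le2me_t. \tag{7}$$

The algorithm keeps a counter $k$, initially $0$. It scores a loss vector $y$ by the convex nondecreasing function
$$Q_t(y)=\max_j(y_j-x_{t,j})+2^k\max_jy_j+\frac1{4m}\sum_j(y_j-l^t_j)_+. \tag{8}$$
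It uses the following lower and upper bounds on $l(\theta)$:
$$\underline l^t(\theta)=l^t+G^\top(\theta-\theta^t),\qquad \overline l^t(\theta)=\underline l^t(\theta)+\tfrac L2\|\theta-\theta^t\|^2\mathbf 1.$$

**Algorithm 2.** Update with bounded total ascent

**Input:** $\theta^t$, the counter $k$, and the earlier losses and gradients.

1. Evaluate $l^t$ and $G$, and compute $x_t$.
2. Set $\Delta_t=Q_t(l^t)-\min\{Q_t(\underline l^t(\theta)):\theta\in\mathcal B,\ \underline l^t(\theta)\le\lambda^t\mathbf 1\}$.
3. Among the points $\theta=\theta^t-G\beta/L$ with $\beta\in\mathcal S^m$ and $\overline l^t(\theta)\le\lambda^t\mathbf 1$, let $\theta^{t+1}$ minimize $Q_t(\overline l^t(\theta))$.
4. If $\Delta_t\le2^{-k}$, increase $k$ by one.

**Output:** $\theta^{t+1}$.

### 5.3. Convergence

**Theorem 2.** *On every instance in $\mathcal F(m,n,L,D)$, Algorithm 2 is well defined, its iterates are admissible, $\lambda^t\to\lambda^*$, and*
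$$A_\infty=O(m^2\Gamma^{2m})=2^{O(m)}$$
*with absolute constants. If an EPO solution exists, $l^t$ converges to its loss vector.*

Together, Theorems 1 and 2 show that the best deterministic guarantee valid for all $n,L,D$ is $2^{\Theta(m)}$. At this scale, nothing is lost by keeping the two design constraints of EPO Search: convex-hull directions and admissibility.

### 5.4. Finite Accuracy and Computation

**Proposition 2.** *Let $0<\varepsilon\le1/2$. On every instance in $\mathcal F(m,n,L,D)$, Algorithm 2 with $x_t$ replaced by $0$ reaches $\lambda^T\le\lambda^*+\varepsilon$ with $A_T=O(m\log(1/\varepsilon))$.*

Thus the accuracy in Theorem 1 must be doubly exponentially small in $m$. Algorithm 2 evaluates the losses and gradients once per iteration, but we make no claim about the time needed to compute $x_t$.

## 6. Conclusion

For smooth convex losses, controlled ascent can be strengthened from a cap on the largest loss to a bound on all ascent that ever occurs. For deterministic local algorithms that converge exactly, the best such bound is exponential in the number of tasks. Our adversary reacts to the player's position, so the proof does not cover randomized algorithms. Whether they can achieve polynomial expected ascent remains open.

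## Appendix A. Proofs

### A.1. Proof of Proposition 1

By Weierstrass approximation, there is a polynomial $P(u)=\frac12+\sum_{k=1}^nc_ku^k$ that takes values in $(0.2,0.4)$ on $[\frac12,1]$ and rises by more than $A$ in total as $u$ decreases from $1$ to $\frac12$. Let $\chi$ be smooth and convex, with $\chi(s)=s_+$ for $|s|\ge0.1$. For small $\alpha>0$ put
$$l_1=\tfrac12+\tfrac\alpha2\sum_kk\theta_k^2,\qquad l_2=\chi\Big(\tfrac12+\sum_kc_k\theta_k\Big),\qquad\theta^0=\mathbf 1.$$
The origin is the unique minimizer of $l_1$ and has equal losses, so it is an EPO solution. The gradient flow of $l_1$ follows the curve $\theta_k=u^k$. On the arc $u\in[\frac12,1]$ we have $l_2=P(u)$.

Near this arc, $g_1=O(\alpha)$ and $g_2$ is a fixed nonzero vector. The adjustments of EPO Search satisfy $a_1>0>a_2$. They are bounded, and $a_2$ is bounded away from zero, uniformly in small $\alpha$. With $d_{bal}=a_1g_1+a_2g_2$, its linear program maximizes $d^\top d_{bal}$ over $d=G\beta$.

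For small $\alpha$, $g_2^\top d_{bal}$ is below a negative constant, whereas $g_1^\top d_{bal}=O(\alpha)$. So $d=g_1$ is the unique maximizer if it is feasible. The constraint $d^\top g_1\ge0$ clearly holds. The remaining constraint has two cases.

- If $g_1^\top d_{bal}>0$, it reads $d^\top g_2\ge g_2^\top d_{bal}$. This holds for small $\alpha$.
- If $g_1^\top d_{bal}\le0$, it reads $d^\top g_2\ge0$. This follows from $a_1\|g_1\|^2+a_2g_1^\top g_2\le0$.

Hence EPO Search is gradient descent on $l_1$ near the arc. As the step size tends to zero, it follows the arc uniformly, so $l_2$ rises by more than $A$. ∎

### A.2. Proof of Lemma 1

We use induction on $i$. If $\rho=\sigma$, the free ramp vanishes at $z$, and the paid ramp raises $f(z)$ by its height $\rho w$. The final balance is $-c\rho w$. The other claims are immediate.

Let $\rho>\sigma$. In each pass $|z'-z|\le w/4$, so the inner interval lies inside $I$. Opening establishes the input condition of the inner call. Throughout the pass, the slopes in $I$ remain ordered and within $\rho'$ of $p+b$. Since $|b|\le\rho-\rho'$, the claims about convexity and slopes follow.

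**A completed pass.** We first compute the balance at $z'$. Opening contributes $0$, and the inner call contributes at least $-\rho'w'/4$.

Let $W\le4\rho'w$ be the total height of the closing ramps. Each attains its full height at $v$, so $f(v)$ rises by $W$. If the inner call raised the slope, then $z'=v+w'$ and the slope between these points falls by $\rho'-e$. If it lowered the slope, then $z'=v-w'$ and that slope rises by $\rho'+e$. In both cases $f(z')$ rises by at most $W-(\rho'-|e|)w'$.

Put $u=|e|/\rho'\in[0,1]$. Since $4cw=w'/4$, the balance of the pass at $z'$ is at least
$$-\tfrac14\rho'w'+(1-u)\rho'w'-4c\rho'w=(\tfrac12-u)\rho'w'.$$
Over the pass, $f$ changes on $I$ by an affine function of slope $e$. So the rise at $z$ exceeds the rise at $z'$ by
$$e(z-z')=\frac{w'}{2\rho'}\big((b+e)^2-b^2\big)-\frac{u^2}2\rho'w'.$$
As $\frac12-u+\frac{u^2}2\ge0$, the balance of the pass at $z$ is at least $-\frac{w'}{2\rho'}((b+e)^2-b^2)$. These terms telescope. All completed passes together contribute at least $-\frac{w'}{2\rho'}\rho^2=-\rho w/8$.

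**The remainder.** In an unfinished pass, the balance at $z'$ is at least $-\rho'w'/4-4c\rho'w$, because a ramp never exceeds its height. The function added during the pass is $\rho'$-Lipschitz on $I$, so changing from $z'$ to $z$ costs at most $\rho'w/4$. An unfinished pass therefore costs less than $\rho'w$. If instead the loop has ended, step 3 costs at most $\rho'w$.

The balance is thus always at least $-\rho w/8-\rho w/16\ge-\rho w/4$. ∎

### A.3. Proof of Lemma 2

**Finiteness.** The recursion of Tilt has bounded depth. In a call of half-width $\tilde w$, each paid ramp is sloped on an interval of length at least $\tilde w/2$. So paid ramps have heights bounded below, and the stopping rule bounds their number. Every pass and every epoch contains a paid ramp. Each decision has finitely many outcomes, and the inner strategy is finite. Hence the new strategy is finite and uses boundedly many coordinates.

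**Monotonicity.** The coordinates in (3) are maxima of affine functions. On the current face, $f^-\le Y'_j\le f^+$ for $j\le M$, and $Y'$ increases with $Y$. Since $f$ only increases, the announcements increase within an epoch.

When an epoch ends, the old $x$ is pinned where $f=f(0)-4w$. All coordinates of the last announcement are then at most $f(0)-3w$. All coordinates of the next are at least $(f(0)-2w)-w$, as required.

**Range.** The new level $f(0)-2w$ exceeds the minimum of the old $f$, so the levels $h$ increase. Hence $f\ge w$ always, and all announcements are nonnegative.

Let $B$ denote the earnings so far. By Lemma 1, $f(0)$ is at most $h+w$ plus the earnings of the current epoch. Each new epoch starts $2w$ below the old $f(0)$, so by induction it starts at a level $h\le w+B$. Therefore $f(0)\le B+2w$ at all times.

Slopes lie in $[-4,4]$ and $|x|\le w$. So every announced value is at most $B+7w$, where $B$ includes the ramp in progress. A paid ramp has height at most $8w$, so the stopping rule gives $B\le1-7w$. This proves (2).

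**Cost.** Consider a paid ramp $H$ of height $\delta$. Let $x_0$ be the player's position in the preceding round, so that $H(x_0)=\delta$. We count the payments made in the rounds of this ramp.

Suppose $|x-x_0|>\kappa\delta/\sigma$ in one of them. Since $Y'_{M+1}-Y'_1=x$ throughout the epoch, the player pays at least $\kappa\delta/\sigma\ge C\delta$.

Otherwise $H(x)\ge(1-\kappa)\delta$ in all of them. The second term of (3) then attains the maximum for every $j\le M$, so
$$Y'_j-Y'_1=(1-\kappa)\delta\,(Y_j-Y_1).$$
By $\mathsf G(M,C)$, the player pays at least $(1-\kappa)C\delta$.

The paid ramps have total height at least $(1-15w)/(1-c)$. The total payment is therefore at least
$$\frac{(1-c/4)^2}{1-c}\,C\ge(1+c/2)\,C.\qquad∎$$

### A.4. Proof of Theorem 1

By Lemma 2, $\mathsf G(M,C)$ holds with $M=m-1$ and $C=(1+2^{-11})^{m-3}$. Repeat the last announcement as needed so that every play has exactly $S-1$ rounds. Append a round $S$ with the constant map $Y^S=2\cdot\mathbf 1$.

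Give each round a fresh *key* coordinate, which is pinned in that round to a sign chosen below. Let $n$ be the total number of coordinates, and let $\theta^0=0$. For a complete sequence of announcements define
$$d_t(\theta)=\sum(1-s_i\theta_i),$$
where the sum is over the pins $\theta_i=s_i$ made in rounds $1,\dots,t$.

Let $q>0$ be sufficiently small in terms of the finite strategy. Constants in $O(\cdot)$ below depend only on that strategy. Put
$$\epsilon_t=q^{2t},\qquad K_t=q^{1-2t},\qquad a_t=q^{3St},\qquad\zeta=q^{6S^2}.$$

**The losses.** We use the regularized maximum (Demailly, 2012),
$$\operatorname{rmax}(v_1,\dots,v_N)=\mathbb E\max_i(v_i+\zeta\xi_i).$$
The $\xi_i$ are independent, with a smooth even density that is positive exactly on $(-1,1)$. This function is convex and $C^\infty$, has bounded Hessian, and lies between $\max_i v_i$ and $\max_iv_i+\zeta$. An argument more than $2\zeta$ below the maximum can be deleted without changing the function nearby.

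For $j\le M$, let $l_j$ be the rmax of $0$ and all affine pieces of $Y^t_j-K_td_t$, for $t\le S$. Let $l_m$ be $2$ plus the rmax of
$$0,\qquad a_td_t-2\zeta\ \ (t\le S),\qquad \zeta^{-2}(\pm\theta_i-1)-2\zeta\ \ (i\le n).$$

We have $l_m\ge2$. Equality holds exactly when all nonconstant arguments are at most $-2\zeta$, that is, on the last face $F_S$. There the piece from round $S$ in $l_j$ equals $2$ and the other pieces are at most $1$. So all losses equal $2$ on $F_S$, and its points are EPO solutions.

Also $\lambda(0)\le3$ and $\{l_m\le3\}\subseteq[-2,2]^n$. Only finitely many instances can arise. After division by 3, they all lie in one class $\mathcal F(m,n,L,2\sqrt n)$. We postpone this division to the end.

**Later rounds are invisible.** Suppose $\|\theta\|_\infty\le1+\zeta$ and $d_t(\theta)>\epsilon_t$. For $\tau>t$ we have $\epsilon_t/2\le d_\tau(\theta)\le3n$.

In $l_j$ with $j\le M$, the pieces from round $\tau$ are at most $O(1)-1/(2q)<-2\zeta$. In $l_m$,
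$$a_\tau d_\tau\le3nq\,a_t\epsilon_t<a_td_t-2\zeta.$$
So near $\theta$, all losses depend only on rounds $1,\dots,t$.

**The interaction.** Fix round 1, with key $+1$. Suppose that rounds $1,\dots,t$ have been fixed, $t<S$, and the algorithm queries $\theta$. There are three cases.

1. If $\|\theta\|_\infty>1+\zeta$, then $l_m(\theta)\ge1/\zeta$ in every completion. For small $q$ this ascent already exceeds the claimed bound. Complete the play arbitrarily.
2. Otherwise, if $d_t(\theta)>\epsilon_t$, answer using the fixed rounds.
3. Otherwise, take the point $\bar\theta$ of $F_t$ nearest to $\theta$ as the player's move in round $t$. Obtain round $t+1$ from the strategy. Choose the sign of its key so that $s_i\theta_i\le0$. Then $d_{t+1}(\theta)\ge1-n\zeta>\epsilon_{t+1}$, and we answer using rounds $1,\dots,t+1$.

If the play never finishes, complete it arbitrarily. By invisibility, all answers agree with the final instance.

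**The ascent.** In case 3 we have $\|\theta-\bar\theta\|_1\le\epsilon_t+2n\zeta$. For $\tau\le t$ we have $K_\tau|d_\tau(\theta)|\le2q$. For $\tau>t$ we have $d_\tau(\theta)\ge\frac12$, so those pieces of $l_j$ are negative. By (2),
$$l_j(\theta)=\max_{\tau\le t}Y^\tau_j(\bar\theta)+O(q)=y^t_j+O(q)\qquad(j\le M).$$

An iterate with $\lambda\le2+\zeta$ has $d_t\le3\zeta/a_t\le\epsilon_t$ for every $t$. Unless case 1 occurred earlier, it can appear only after rounds $1,\dots,S-1$ have all been played.

Since $\|v\|_*\le m\|v\|_1$, the vectors $y^t$ have total $\ell_1$ variation at least $C/m$. They lie in $[0,1]^M$, so their increases sum to at least $(C/m-M)/2$. For small $q$, the errors $O(q)$ reduce this by at most $\frac12$. The ascent of the full sequence of iterates is at least that of a subsequence. Dividing the losses by 3 gives (4), with $\varepsilon=\zeta/3$. ∎

### A.5. Proof of Lemma 3

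We use two known facts about nonempty compact convex sets in $\mathbb R^k$.

- A set containing no ball of radius $r$ has width at most $2kr$ in some direction. This follows from John (1948): a convex body contains an ellipsoid whose dilation by $k$ about its center covers the body.
- The Steiner point $s(K)=k\,\mathbb E[h_K(u)u]$ lies in $K$. Here $h_K$ is the support function and $u$ is uniform on the unit sphere. For $K_1\supseteq K_2\supseteq\cdots$, the support functions telescope to give $\sum_i\|s(K_{i+1})-s(K_i)\|\le k\operatorname{diam}K_1$ (Bubeck et al., 2020).

We use induction on $d$. The case $d=0$ is trivial. For $d\ge1$ and $\kappa\in\{1,5\}$ put
$$f_t=\min\varphi_t,\qquad g^\kappa_t=\inf_{a,b}\big[\max\{\varphi_t(a),\varphi_t(b)\}-\kappa\|a-b\|\big].$$
These are nondecreasing in $t$, and $g\le g^5_t\le g^1_t\le f_t\le g+R$. By (5), sublevel sets are compact and the infimum for $\kappa=1$ is attained.

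**Phases.** At the start $s$ of a phase, take a pair $a,b$ attaining $\gamma=g^1_s$, and put $\rho=\|a-b\|$. Then
$$f_s\le\gamma+\rho,\qquad g^5_s\le\gamma-4\rho,\qquad\rho\le R/4.$$
For $t\ge s$ and $h\ge\gamma$, the definition of $\gamma$ gives
$$\varphi_t\ge\gamma,\qquad\operatorname{diam}\{\varphi_t\le h\}\le h-\gamma. \tag{9}$$

If $\rho=0$, the phase is the single round $s$, and we output the minimizer $a$. If $\rho>0$, put $S_t=\{\varphi_t\le\gamma+2\rho\}$. The phase lasts while $S_t$ is nonempty with diameter at least $\rho/10$. This includes round $s$.

We claim that $f+g^5$ grows by at least $\rho/2$ by the start $s'$ of the next phase. This is clear if $\rho=0$ or $f_{s'}\ge\gamma+3\rho/2$.

Otherwise the level $\gamma+2\rho$ exceeds $f_{s'}$ by more than $\rho/2$. By convexity, dilating $S_{s'}$ about a minimizer gives
$$\operatorname{diam}\{\varphi_{s'}\le h\}\le(h-f_{s'})/5\qquad\text{for }h\ge\gamma+2\rho.$$
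Lower sublevel sets have diameter below $\rho/10$. Hence $g^5_{s'}\ge f_{s'}-\rho/2\ge\gamma-\rho/2\ge g^5_s+\rho/2$, which proves the claim.

Allowing for one unfinished phase, we obtain
$$\sum_{\text{phases}}\rho\le5R. \tag{10}$$

**Within a phase with $\rho>0$.** Keep a subspace $V$, initially $\mathbb R^d$. Let $k=\dim V$, let $\pi$ be the orthogonal projection onto $V$, and put $r_k=\rho/(40k^3)$. Let $I_t$ be the set of centers of balls of $V$ that have radius $r_k$ and lie in $\pi S_t$. For fixed $V$, these sets are compact, convex and decreasing.

The phase is divided into *runs*. To start a run, proceed as follows. While $I_t$ is empty, find a unit vector $v\in V$ along which $S_t$ has width at most $2kr_k$, and replace $V$ by $V\cap v^\perp$.

This process stops with $k\ge1$. Indeed, the removed vectors are orthonormal and the sets $S_t$ decrease. Removing all $d$ directions would give $\operatorname{diam}S_t\le\sum_k2kr_k<\rho/10$.

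Now put $z=s(I_t)$. The run lasts while $\pi S_t$ contains the ball of radius $r_k/2$ about $z$. During the run, apply the rule for dimension $d-k$ to $5\varphi_t$ restricted to $z+V^\perp$. By the definition of $\gamma$, and because this slice meets $S_t$, condition (5) holds with parameters $5\gamma$ and $10\rho$.

**Property (a).** By induction,
$$\varphi_t(x_t)\le\gamma+4\rho\le g+2R. \tag{11}$$
This also holds when $\rho=0$.

**Property (b).** For $\rho=0$ the subgradient can be taken to be zero. Otherwise, the restriction of $\varphi_t$ has a subgradient $q\in V^\perp$ at $x_t$ with $\|q\|\le\Gamma^{d-k}/5$. It extends to a subgradient $p+q$ of $\varphi_t$, with $p\in V$.

If $p\ne0$, choose $x'\in S_t$ with $\pi x'=z+\frac{r_k}2p/\|p\|$. By (9) and (11), $\|x'-x_t\|\le4\rho$. Thus
$$\tfrac{r_k}2\|p\|\le\varphi_t(x')-\varphi_t(x_t)+4\rho\|q\|\le2\rho+4\rho\|q\|.$$
It follows that $\|p+q\|\le225k^3\Gamma^{d-k}\le\Gamma^d$.

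**Property (c).** Consecutive runs with the same $V$ have centers more than $r_k/2$ apart. Otherwise the new ball of radius $r_k$ would contain the old ball of radius $r_k/2$. By the Steiner bound, a phase has at most $1+4k\rho/r_k\le161k^4$ runs with $\dim V=k$.

Each such run moves at most $10\rho\Gamma^{d-k}$. By (9) and (11), passing to the next run of the phase costs at most $4\rho$. Likewise, passing from a phase $(\gamma,\rho)$ to the next phase $(\gamma',\rho')$ costs at most $\gamma'-\gamma+4\rho+4\rho'$. By (10), the total movement is at most
$$41R+5R\sum_{k=1}^d161k^4\cdot14\,\Gamma^{d-k}\le\Gamma^dR.\qquad∎$$

### A.6. Proof of Lemma 4

The feasible set in (6) is compact and convex, contains $\theta^t$, and shrinks with $t$. The models $\hat l^t$ increase. So the functions $\psi_t$ are convex and increasing in $t$. They are also 1-Lipschitz for $\|\cdot\|_\infty$, and
$$\max_j(-x_j)\le\psi_t(x)\le1+\max_j(-x_j).$$

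For $x\in X$ and $\mu=\max_j(-x_j)$, we have $\|x\|\le\|x+\mu\mathbf 1\|\le\|x+\mu\mathbf 1\|_1=m\mu$. Hence $\max\{\psi_0(a),\psi_0(b)\}\ge\|a-b\|/(2m)$. So (5) holds with $g=0$ and $R=2m\Gamma^{m-1}$.

Lemma 3 gives $\psi_t(x_t)\le2$, the first bound in (7), and a subgradient $p\in X$ of $\psi_t$ at $x_t$ with $\|p\|\le1/(2m)$.

In one iteration, $\psi_t(x_t)$ decreases by at most $\|x_{t+1}-x_t\|$. It stays in $[0,2]$, so its total variation is at most $2E+2$. This gives the second bound.

Let $z=l^t-y^t$, and let $\bar z$ be the mean of its entries. Using $\theta^t$ in (6) shows that $e_t\ge0$ and that
$$\psi_t(x_t)+p^\top z\le\psi_t(x_t+z-\bar z\mathbf 1)\le\psi_t(x_t)+\bar z.$$
Thus $\sum_j\omega_jz_j\ge0$, where the weights $\omega_j=1/m-p_j$ are at least $1/(2m)$ and sum to 1. Therefore
$$\sum_j(-z_j)_+\le2m\sum_j\omega_j(-z_j)_+\le2m\sum_j\omega_j(z_j)_+\le2me_t.\qquad∎$$

### A.7. Proofs of Theorem 2 and Proposition 2

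Let $\theta^*\in\mathcal B$ minimize $\lambda$.

**The step.** Each $\overline l^t_j(\theta)$ is a constant plus $\frac L2\|\theta-(\theta^t-g_j/L)\|^2$. Projecting $\theta$ onto the convex hull of the points $\theta^t-g_j/L$ increases none of these values. So step 3 minimizes $Q_t(\overline l^t(\theta))$ over *all* $\theta$ with $\overline l^t(\theta)\le\lambda^t\mathbf 1$, and $\theta^t$ is one such point. The step is therefore well defined, and
$$\lambda^{t+1}\le\lambda^t,\qquad Q_t(l^{t+1})\le Q_t(l^t).$$

**A potential.** With $k$ the counter at the start of iteration $t$, put
$$\Phi_t=\max_j(l^t_j-x_{t,j})+2^k(\lambda^t-\lambda^*)\ge0.$$
We have $\Phi_0\le4$. Let $t_k$ be the iteration in which the counter leaves the value $k$, if there is one, and put $u_k=2^k(\lambda^{t_k}-\lambda^*)$.

A step lowers $\Phi$ by at least its ascent divided by $4m$. Changes of $x_t$ raise $\Phi$ by at most $E$ in total. The increment of the counter at $t_k$ raises it by at most $u_k$. Hence
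$$A_\infty\le4m\Big(4+E+\sum_ku_k\Big). \tag{12}$$

**Bounding the increments.** Let $\theta$ satisfy $\lambda(\theta)\le\lambda^{t_k}$. Since $\underline l^{t_k}\le l$, this point is feasible in step 2, and $Q_{t_k}(l(\theta))\ge Q_{t_k}(l^{t_k})-2^{-k}$. Therefore
$$2^k\big(\lambda^{t_k}-\lambda(\theta)\big)\le2\|l(\theta)-l^{t_k}\|_\infty+2^{-k}.$$
Taking $\theta=\theta^*$, and then $\theta=\theta^{t_{k+1}}$ when it exists, gives
$$u_k\le3,\qquad u_k-\tfrac12u_{k+1}\le2\|l^{t_{k+1}}-l^{t_k}\|_\infty+2^{-k}. \tag{13}$$

Next let $\hat\theta$ attain (6) at $x_t$. It is feasible in step 2, and $\underline l^t(\hat\theta)\le y^t$. By the last bound in (7),
$$\Delta_t\ge e_t-\frac{2me_t}{4m}=\frac{e_t}2.$$
So $\|l^{t_k}-y^{t_k}\|_\infty\le2me_{t_k}\le4m2^{-k}$. With the second bound in (7), this yields
$$\sum_k\|l^{t_{k+1}}-l^{t_k}\|_\infty\le3E+2+16m.$$
Summing (13) over any finite initial range of $k$ gives $\sum_ku_k\le4(3E+2+16m)+10$. By (12), $A_\infty=O(mE)=O(m^2\Gamma^{2m})$.

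**Convergence.** If the counter is unbounded, then $u_k\le3$ gives $\lambda^t\to\lambda^*$. Otherwise it eventually stays at some $k$, and from then on $\Delta_t>\delta:=2^{-k}$. Suppose that $\lambda^t\ge\lambda^*+\epsilon$ for all $t$, with $\epsilon>0$.

Let $\tilde\theta$ be the minimizer in step 2, and put $\theta'=(1-\delta/6)\tilde\theta+(\delta/6)\theta^*$. Since $Q_t(l(\theta^*))\le Q_t(l^t)+2$, convexity gives
$$Q_t(\underline l^t(\theta'))\le Q_t(l^t)-\delta/2,\qquad\underline l^t(\theta')\le(\lambda^t-\delta\epsilon/6)\mathbf 1.$$
At the point $\theta^t+s(\theta'-\theta^t)$, the bounds $\overline l^t$ and $\underline l^t$ differ by at most $2LD^2s^2$. Also, $Q_t$ is $(2+2^k)$-Lipschitz for $\|\cdot\|_\infty$.

For a small $s>0$ independent of $t$, this point therefore satisfies $\overline l^t\le\lambda^t\mathbf 1$ and has score at most $Q_t(l^t)-s\delta/4$. Every later step then lowers $\Phi$ by at least $s\delta/4$. This contradicts $\Phi\ge0$, since the remaining increases of $\Phi$ total at most $E$. Hence $\lambda^t\to\lambda^*$.

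The iterates stay in $\mathcal B$, and each of their limit points minimizes $\lambda$. If an EPO solution exists, every such point has loss vector $\lambda^*\mathbf 1$, so $l^t\to\lambda^*\mathbf 1$. This proves Theorem 2.

**Proposition 2.** The bound $u_k\le3$ and the convergence argument remain valid with $x_t=0$. Put $K=\lceil\log_2(3/\varepsilon)\rceil$. Accuracy $\varepsilon$ is reached after at most $K$ increments of the counter. The potential argument bounds the ascent up to that time by $4m(4+3K)$. ∎
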